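# A Phase Transition for Normality in Total Variation in High Dimensional Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias correction serves to make normal approximations reliable when the number of parameters $p$ grows with the sample size $n$. We show that, for independent and identically distributed (i.i.d.) data, a randomized estimator of the whole parameter vector can be made normal in total variation, in dimensions where classical estimators are not. For the mean of vectors with second moment matrix at most $I$ and squared norm at most $p\le n$, allowing any fixed inflation of the variance, the smallest possible error lies between $\min(1,pe^{-Cn/p})$ and $pe^{-cn/p}$, up to constant factors. There is thus a phase transition at $n\asymp p\log p$. We then treat smooth nondegenerate estimating equations whose directional derivatives have bounded moments of all orders. Given a polynomially accurate initial estimator and $p\le n^{1-\varepsilon}$, we construct for every $K$ an estimator whose bias and total variation distance to a normal law are $O(n^{-K})$, with no first-order loss of efficiency. This covers logistic regression with a bounded coefficient vector and an unknown light-tailed covariate distribution.

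## 1. Introduction

The finite sample bias of an estimator distorts the tests and intervals built on it, increasingly so as $p$ grows. Guerrier, Karemera, Orso and Victoria-Feser (2019) proposed to remove it with the Iterative Bootstrap (IB) of Kuk (1995). Their goal was an estimator that is exactly unbiased beyond a finite sample size and asymptotically normal in high dimension, with logistic regression as the main example.

Exact unbiasedness cannot hold in that example. For fixed covariates, the expectation of any estimator is a bounded real analytic function of the coefficient vector, so it cannot equal this vector on an open set. Their argument relies on their Lemma 1, to which $f(n)=e^{-n}$, $g(n)=1/n$ is a counterexample. The underlying question remains: in which dimensions can an estimator be corrected so that it behaves like a centered normal vector?

Existing answers restrict the dimension, the events considered, or the data distribution.

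- Normal approximations for maximum likelihood and $M$-estimators typically require $p^2=o(n)$ or more (Portnoy, 1988; He and Shao, 2000). So does the bound of Carter (2002) on the deficiency between multinomial and normal experiments.
- For means, the bound of Bentkus (2003) over convex sets requires $p^{7/2}=o(n)$. Much larger $p$ is allowed for rectangles (Chernozhukov et al., 2017).
- Iterated bias correction reaches $p\le n^{1-\varepsilon}$ for a single smooth functional (Koltchinskii, 2022). The subsequent theory of the IB concerns linear contrasts (Zhang et al., 2022).
- The description of logistic regression by Sur and Candès (2019) assumes Gaussian covariates.

We study the following property, which controls all events at once. Throughout, $\xi$ denotes a standard normal vector independent of everything else.

**Definition 1** ($\eta$-normality). *An estimator $\hat\theta$ of $\theta_0$, reported with a positive definite matrix $\hat\Sigma$, is $\eta$-normal if the total variation distance between the laws of $(\hat\Sigma,\hat\theta)$ and $(\hat\Sigma,\theta_0+n^{-1/2}\hat\Sigma^{1/2}\xi)$ is at most $\eta$.*

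Any method designed for a normal vector with known covariance can be applied to such an estimator, and its error probabilities change by at most $\eta$. This includes confidence regions of any shape, multiple testing and inference after selection. For discrete data the property requires a randomized estimator.

For means, we give an explicit estimator (Theorem 1) and a matching lower bound (Theorem 2). Together they locate the transition at $n\asymp p\log p$ for suitably bounded vectors. For smooth estimating equations, Theorem 3 gives $\eta=O(n^{-K})$ for any $K$ when $p\le n^{1-\varepsilon}$, under the assumptions of Section 2. To our knowledge, joint normality in total variation was not previously available in these dimensions for an unknown data distribution.

Several ingredients have precedents. Transforming data into nearly Gaussian data, through signed kernels or rejection, underlies average-case reductions (Ma and Wu, 2015; Brennan et al., 2018; Lou et al., 2024). Completing a covariance with independent noise is a standard device for martingales (Bolthausen, 1982). Liu et al. (2022) choose multipliers that keep a random walk Gaussian. The Poisson product identity behind our estimator is used by Beskos et al. (2006), and expansions around an initial estimator are used by Robins et al. (2008). The new ingredients are the multiplier law of Lemma 1 and the composition rule of Lemma 3.

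## 2. Mathematical Setup

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. The norm $\|\cdot\|$ of a matrix or multilinear form is its largest value on unit vectors.

We first define the estimator of a mean. Let $Y_1,\dots,Y_n\in\mathbb R^p$ be i.i.d. with mean $\mu$. Fix a positive definite matrix $\Gamma$, a level $L\ge1$ and $\delta\in(0,1]$. Put $b=\delta/12$, $d=1/(1-b)$, $\nu=(1-b)n$ and

$$f(s)=\frac{d^2}{\sqrt{2\pi}}\,s^{-5/2}\exp\Big\{-\frac{(d-bs)^2}{2s}\Big\},\qquad s>0 .$$

This is a probability density by Lemma 1. It is sampled by drawing $\tau=d^2/\chi^2_3$ and accepting with probability $e^{-b^2\tau/2}$. The estimator $Z$ is computed as follows.

1. Replace $Y_j$ by $0$ if $Y_j^T\Gamma^{-1}Y_j>L$.
2. Draw $N\sim\text{Poisson}(\nu)$ and i.i.d. $\tau_j\sim f$, and set $w_j=d-b\tau_j$.
3. If $N\le n$ and the matrix $V$ below is positive semidefinite, return $Z$. Otherwise return $0$.

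$$V=\frac{(1+\delta)\nu^2}{n}\Gamma-\sum_{j\le N}\tau_jY_jY_j^T,\qquad Z=\frac1\nu\Big(\sum_{j\le N}w_jY_j+V^{1/2}\xi\Big).\tag{1}$$

**Remark 1.** The motivation is that $\mathbb E\exp(yw-\tau y^2/2)=1+y$ for $y>-b$. Each observation therefore enters the moment generating function of $Z$ through a factor that is formally linear in $Y_j$. Its distribution then matters only through its mean.

We now turn to general parameters. Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, and let $\Theta\subset\mathbb R^p$ be the closed ball of radius $R$ centered at the origin. Given a known function $\psi(x,\theta)\in\mathbb R^p$, the parameter $\theta_0$ solves $h(\theta_0)=0$, where $h(\theta)=\mathbb E\psi(X,\theta)$. Define

$$H=\nabla h(\theta_0),\qquad \Omega(\theta)=\mathbb E\,\psi(X,\theta)\psi(X,\theta)^T,\qquad \Sigma=H^{-1}\Omega(\theta_0)H^{-T}.$$

The law of $X$, the function $\psi$ and $p$ may depend on $n$. The constants below, including $R$, may not.

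**Assumption A.** *For some $\varepsilon,r_0,C_0>0$, we have $p\le n^{1-\varepsilon}$, $|\theta_0|\le R-r_0$, $\|H^{-1}\|\le C_0$ and $\Omega(\theta_0)\succeq I/C_0$.*

This says that $\theta_0$ is an interior point and that the problem is well conditioned. The next assumption concerns smoothness and tails.

**Assumption B.** *The function $\psi(x,\cdot)$ is infinitely differentiable on $\Theta$. For all $k\ge0$ and $q\ge2$ there is $C_{k,q}$ such that, for all $\theta\in\Theta$ and unit vectors $u_0,\dots,u_k$,*

$$\mathbb E\,\big|u_0^T\nabla^k\psi(X,\theta)[u_1,\dots,u_k]\big|^q\le C_{k,q}.$$

Only one-dimensional projections are constrained, and $X$ may be discrete. Assumption B permits differentiation under the expectation and bounds every $\|\nabla^kh\|$ on $\Theta$. With Assumption A, it keeps the eigenvalues of $\Sigma$ bounded above and away from zero.

**Assumption C.** *For some $a\in(0,\varepsilon/4]$, there is an estimator $\tilde\theta\in\Theta$, computed from $\lceil n^{1-a}\rceil$ observations, such that $\mathbb P(|\tilde\theta-\theta_0|>n^{-a})=O(n^{-K})$ for every $K$.*

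The initial estimator may be inefficient and strongly biased relative to its standard error. All three assumptions are verified in Section 4.

## 3. Main Results

### 3.1. Normality for Means

The following lemma is the basis of the construction, and we prove it here. Write $\varphi_v$ for the $\mathcal N(0,v)$ density.

**Lemma 1.** *The function $f$ is a probability density. Let $\tau\sim f$ and $w=d-b\tau$. Then:*

1. *$\mathbb E(e^{\lambda\tau}-1)\le\lambda de^{db}$ for $0\le\lambda\le b^2/2$.*
2. *For $v\ge2d/b$ and measurable $F:\mathbb R\to[0,1]$,*

$$\Big|\mathbb E\big[F(w+\sqrt{v-\tau}\,\xi)\,\mathbf 1\{\tau<v\}\big]-\int F(z)\Big(1+\frac zv\Big)\varphi_v(z)\,dz\Big|\le3e^{-b^2v/8}.$$

*In particular, $\mathbb P(\tau\ge v)\le3e^{-b^2v/8}$.*

*Proof.* A Brownian motion started at $x<d$ hits the line $s\mapsto d-bs$ almost surely. The hitting time has density

$$g_x(s)=\frac{d-x}{\sqrt{2\pi s^3}}\exp\Big\{-\frac{(d-x-bs)^2}{2s}\Big\}.$$

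Since $1-1/d=b$,

$$(1+\partial_x)g_x(s)\big|_{x=0}=\Big(1-\frac1d-b+\frac ds\Big)g_0(s)=\frac ds\,g_0(s)=f(s).$$

Differentiation under the integral is justified by dominated convergence, so $\int f=1$. For the first claim, use $(e^{\lambda s}-1)/s\le\lambda e^{b^2s/2}$ and $\int g_0(s)e^{b^2s/2}ds=e^{db}$.

Put $y=(d-bv-z)/v$. The strong Markov property and the crossing probability of a Brownian bridge give

$$\varphi_v(z-x)=\int_0^vg_x(s)\,\varphi_{v-s}(z-d+bs)\,ds+\varphi_v(z-x)\big(1-e^{-2(d-x)y}\big)\mathbf 1\{y>0\}.$$

Integrate against $F$ and apply $1+\partial_x$ at $x=0$. The left side and the first term on the right become the two quantities in the second claim. Their difference is the integral of $F$ against

$$\varphi_v(z)\Big\{\Big(1+\frac zv\Big)(1-e^{-2dy})-2ye^{-2dy}\Big\}\mathbf 1\{y>0\}.$$

The braces are bounded in absolute value by $2+|z|/v$, and $y>0$ implies $z<-bv/2$. The normal tail bound gives the second claim. The last statement is the case $F=1$. ∎

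**Theorem 1.** *Suppose that $\mathbb E\,Y_1Y_1^T\preceq\Gamma$. The total variation distance between the law of $Z$ and $\mathcal N\big(\mu,(1+\delta)\Gamma/n\big)$ is at most*

$$7(n+p)\exp\Big(-\frac{c\,\delta^3n}{L}\Big)+\sqrt{n\,\mathbb P(Y_1^T\Gamma^{-1}Y_1>L)},$$

*where $c>0$ is an absolute constant.*

The proof is given in Appendix B. The matrix $\Gamma$ can be learned from a small part of the sample, as the next result shows.

**Corollary 1.** *Suppose that $Y_1$ has an unknown nonsingular covariance $\Sigma_Y$, and that $(Y_1-\mu)^T\Sigma_Y^{-1}(Y_1-\mu)\le L$ almost surely. For each $\delta\in(0,1]$ there is an $\eta$-normal estimator of $\mu$ with $\eta=C(n+p)e^{-c\delta^3n/L}$. With probability at least $1-\eta$, it satisfies $\Sigma_Y\preceq\hat\Sigma\preceq(1+\delta)\Sigma_Y$. The constants $c,C$ are absolute.*

If $L=O(p)$ and $n/(p\log n)\to\infty$, then $\delta$ can tend to zero. Normality is then obtained with no first-order loss relative to the sample mean.

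**Remark 2.** Adding independent normal noise to the sample mean does not achieve this. Let the coordinates of $Y_1$ be independent copies of $\sqrt p\,(B-1/p)$, where $B$ is Bernoulli$(1/p)$, and let $n\ge p\to\infty$.

Add isotropic normal noise with variance $O(1/n)$ to the sample mean, and standardize its coordinates. They are independent, with bounded sixth moments and third moments of order $\sqrt{p/n}$. The sum of their cubes has mean of order $p\sqrt{p/n}$ and standard deviation $O(\sqrt p)$. Hence the distance to the normal law with the same mean and covariance tends to one when $n=o(p^2)$.

In contrast, Theorem 1 with $\Gamma=I$, fixed $\delta$ and $L=p\log^2n$ gives a vanishing distance once $n/(p\log^3n)\to\infty$.

### 3.2. Phase Transition

Let $\mathcal P_p$ be the class of laws on $\mathbb R^p$ with $\mathbb E\,YY^T\preceq I$ and $|Y|^2\le p$ almost surely. For $\sigma>1$, define

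$$\eta^*(n,p,\sigma)=\inf_Z\ \sup_{P\in\mathcal P_p}\ d_{\rm TV}\Big(\text{law of }Z,\ \mathcal N\big(\mu(P),\sigma^2I/n\big)\Big).$$

The infimum is over all randomized estimators based on $n$ observations.

**Theorem 2.** *For every $\sigma>1$ there are $c_\sigma,C_\sigma>0$ such that, for all $n\ge\max(p,2)$,*

$$\tfrac1{11}\min\big\{1,\ p\,e^{-36\sigma^2n/p}\big\}\ \le\ \eta^*(n,p,\sigma)\ \le\ C_\sigma\,p\,e^{-c_\sigma n/p}.$$

The proof is given in Appendix C. As $p\to\infty$, no estimator is uniformly close to normal when $p\le n\le(p\log p)/(36\sigma^2)$. When $n\ge(2/c_\sigma)\,p\log p$, the error tends to zero, and it decays exponentially in $n/p$. The theorem determines the order of the threshold but not its constant.

### 3.3. Normality and Bias for Estimating Equations

**Theorem 3.** *Under Assumptions A, B and C, for every $K\ge2$ there is a randomized estimator $\hat\theta\in\Theta$, reported with a matrix $\hat\Sigma$, such that:*

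1. *$(\hat\theta,\hat\Sigma)$ is $O(n^{-K})$-normal.*
2. *$\|\hat\Sigma-\Sigma\|=O(n^{-a/4})$ with probability $1-O(n^{-K})$.*
3. *$|\mathbb E\hat\theta-\theta_0|=O(n^{-K})$ and $\mathbb E|\hat\theta-\theta_0|^2=(1+o(1))\operatorname{tr}(\Sigma)/n$.*

*The procedure depends only on $\psi$, $\Theta$, $\tilde\theta$, $a$ and $K$. The bounds depend only on $K$ and on the constants in the assumptions.*

The proof is given in Appendix D. The matrix $\Sigma$ is the usual sandwich covariance. When $\psi$ is the score of a correctly specified model, it is the inverse Fisher information.

The construction follows the population version of an IB-type recursion. Each iterate is a polynomial in unknown expectations, and we simulate a normal vector centered at each of them in turn. Theorem 1 does this for a single expectation. Passing a noisy vector through an unknown matrix creates noise with an unknown covariance, and Lemma 3 cancels this covariance without estimating it.

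**Remark 3.** The bounds are uniform over problems that share the constants in the assumptions. Letting $K$ grow slowly enough with $n$ therefore gives a single sequence of estimators whose bias and distance to normality are $O(n^{-K})$ for every $K$, with $\|\hat\Sigma-\Sigma\|\to0$ in probability. Bias of every polynomial order is the consequence of exact unbiasedness that Guerrier et al. (2019) emphasize.

**Remark 4.** The estimator (1) is easy to compute. The estimator of Theorem 3 calls it a number of times that is bounded in $n$ but grows quickly with $K/a$, and we make no claim about its practical performance. We do not treat fixed designs, nor nonlinear parameters with $p$ proportional to $n$.

## 4. Application: Logistic Regression and Indirect Inference

### 4.1. Logistic Regression Model

Let $X=(x,y)\in\mathbb R^p\times\{0,1\}$ and $\Lambda(t)=e^t/(1+e^t)$. Take $\psi(X,\theta)=x\{y-\Lambda(x^T\theta)\}$. The law of $x$ is unknown, and the logistic model need not be correct.

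**Corollary 2.** *Suppose that $\mathbb E\,xx^T\succeq I/C$ and that $\sup_{|u|=1}\mathbb E|u^Tx|^q\le C_q$ for every $q$. Suppose also that $h$ has a zero $\theta_0$ with $|\theta_0|\le R-r_0$, and that $p\le n^{1-\varepsilon}$. Then the conclusions of Theorem 3 hold with $a=\varepsilon/6$.*

*Proof.* Assumption B follows from Hölder's inequality, since $\Lambda$ and its derivatives are bounded.

By the Cauchy–Schwarz and Markov inequalities, there is a constant $M$ such that $\mathbb E\,(u^Tx)^2\mathbf 1\{|x^T\theta|\le M\}\ge1/(2C)$ for all unit $u$ and $\theta\in\Theta$. On this event, $\Lambda'(x^T\theta)$ and $\{y-\Lambda(x^T\theta)\}^2$ are bounded below. This gives Assumption A and the strong convexity of the population logistic risk on $\Theta$.

Let $\tilde\theta$ minimize the empirical risk over $\Theta$, using $m=\lceil n^{1-a}\rceil$ observations. Let $U$ be the supremum over $\Theta$ of the absolute difference between the empirical and population risks. The loss is $1$-Lipschitz in $x^T\theta$ and is constant at $\theta=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the $L^q$ norm of $U$ by $4R$ times that of $|m^{-1}\sum_i\pm x_i|$, with independent random signs. The latter is $O(\sqrt{p/m})$ by (A.2).

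Strong convexity gives $|\tilde\theta-\theta_0|^2\le C'U$. Hence $\mathbb P(|\tilde\theta-\theta_0|>n^{-a})=O(n^{-q\varepsilon/12})$ for every $q$, which is Assumption C. ∎

The estimator is finite whether or not the data are separated. Suppose further that $y$ differs, with probability at most $\alpha$, from a response following the logistic model with parameter $\beta\in\Theta$. Then $|h(\beta)|=O(\sqrt\alpha)$, and strong convexity gives $|\theta_0-\beta|=O(\sqrt\alpha)$. Contaminated responses thus move the center by an amount free of the dimension, and normality around that center is preserved.

### 4.2. Indirect Inference

Let $\{P_\theta\}$ be a parametric model and $S(X)\in\mathbb R^p$ a statistic, which may be discontinuous and inconsistent for $\theta$. Its binding function $\pi(\theta)=\mathbb E_\theta S(X)$ is treated as known, as it is with unlimited simulation.

**Corollary 3.** *Let $X\sim P_{\theta_0}$, with $|\theta_0|\le R-r_0$ and $p\le n^{1-\varepsilon}$. Suppose that, on $\Theta$, $\|\nabla^k\pi\|\le C_k$ for every $k\ge1$ and $|\pi(\theta)-\pi(\theta')|\ge|\theta-\theta'|/C$. Suppose also that $\operatorname{Cov}S\succeq I/C$ and that $\sup_{|u|=1}\mathbb E|u^T\{S-\pi(\theta_0)\}|^q\le C_q$ for every $q$. Then the conclusions of Theorem 3 hold for $\psi(X,\theta)=S(X)-\pi(\theta)$, with $a=\varepsilon/4$.*

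*Proof.* Assumptions A and B are immediate. Let $\bar S$ be the average of $S$ over $\lceil n^{1-a}\rceil$ observations, and let $\tilde\theta$ minimize $|\bar S-\pi(\theta)|$ over $\Theta$. Then $|\tilde\theta-\theta_0|\le2C|\bar S-\pi(\theta_0)|$. By (A.2), $\mathbb P(|\tilde\theta-\theta_0|>n^{-a})=O(n^{-q\varepsilon/8})$ for every $q$. ∎

## Appendix A: Standard Inequalities

We use two results of Tropp (2012). For independent symmetric matrices $W_j$ and $\vartheta>0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jW_j\Big)\ge t\Big)\le e^{-\vartheta t}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\vartheta W_j}\Big).\tag{A.1}$$

The second is Bernstein's inequality. Let $W_1,\dots,W_m$ be i.i.d. matrices with at most $p$ rows and columns, such that $\|W_1\|\le M$ and $\|\mathbb EW_1W_1^T\|,\|\mathbb EW_1^TW_1\|\le v$. Their average deviates from its mean by more than $t$ in norm with probability at most $2p\exp\{-cmt^2/(v+Mt)\}$.

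Suppose that the coordinates of a random vector $Y\in\mathbb R^p$ have bounded $q$-th moments, with $q\ge2$. Let $\bar Y_m$ be the average of $m$ independent copies. The Minkowski and Marcinkiewicz–Zygmund inequalities give

$$\mathbb E|Y|^q=O(p^{q/2}),\qquad \mathbb E|\bar Y_m-\mathbb EY|^q=O\big((p/m)^{q/2}\big).\tag{A.2}$$

Finally, in dimension $k$, $\mathbb P(|\xi|>\sqrt k+t)\le e^{-t^2/2}$. By Pinsker's inequality, two centered normal laws with covariances $V,V'\succeq I/2$ are within $C\sqrt k\,\|V-V'\|$ in total variation.

## Appendix B: Normality for Means

**Proof of Theorem 1.** By a linear change of variables, assume that $\Gamma=I$. Truncation preserves $\mathbb EYY^T\preceq I$. By the Cauchy–Schwarz inequality, it moves the mean by at most $\mathbb P(|Y|^2>L)^{1/2}$. This accounts for the second term of the bound, so we may assume that $|Y|^2\le L$.

Put $v=bn/L$ and $\epsilon=e^{-b^2v/8}$. We prove the bound $7(n+p)\epsilon$, which gives $c=1/(8\cdot12^3)$. It is trivial when $v<2d/b$, so assume that $v\ge2d/b$.

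*Step 1: the covariance budget.* Let $V_0=(1+\delta)\nu^2I/n$. The function $b\mapsto d^2(de^{db}+2b)$ is convex, equals $1$ at $0$, and is less than $2$ at $1/12$. It is therefore at most $1+12b=1+\delta$, which gives

$$V_0\succeq n(de^{db}+2b)I.$$

Take $\vartheta=b^2/(2L)$. We have $e^{\vartheta\tau YY^T}=I+(e^{\vartheta\tau|Y|^2}-1)YY^T/|Y|^2$. The first part of Lemma 1 then gives $\mathbb Ee^{\vartheta\tau YY^T}\preceq(1+\vartheta de^{db})I$. By (A.1),

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{j\le n}\tau_jY_jY_j^T\Big)\ge n(de^{db}+b)\Big)\le pe^{-\vartheta bn}\le p\epsilon.$$

The Poisson Chernoff bound gives $\mathbb P(N>n)\le e^{-b^2n/2}\le\epsilon$. Define

$$\mathcal E=\Big\{N\le n,\ \ \max_{j\le n}\tau_j<v,\ \ V_0-\sum_{j\le n}\tau_jY_jY_j^T\succeq bnI\Big\}.$$

Using the last statement of Lemma 1, we obtain $\mathbb P(\mathcal E^c)\le(1+3n+p)\epsilon$.

*Step 2: interpolation.* Extend $(Y_j,\tau_j)$ to an infinite i.i.d. sequence, and write $N=N_\nu$ for a Poisson process $(N_s)$ of rate one. Set

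$$S_s=\sum_{j\le N_s}w_jY_j,\qquad V_s=V_0-\sum_{j\le N_s}\tau_jY_jY_j^T.$$

Fix a measurable $F:\mathbb R^p\to[0,1]$. For $V\succeq0$, let $u(y,V)=\mathbb EF(y+V^{1/2}\xi)$.

Let $\zeta$ be the first jump time at which $\tau_j\ge v$ or $V_s\succeq bnI$ fails. For $s<\zeta$, define

$$U_s=u\big(S_s+(\nu-s)\mu,\ V_s\big).$$

At time $\zeta$, use the same formula if the jump has $\tau_j<v$, and set $U_\zeta=0$ otherwise. The formula is well defined, because $V\succeq bnI$ implies $V-vYY^T\succeq0$. Keep $U_s$ constant after $\zeta$.

Before $\zeta$, the function $u$ is smooth in $y$ with bounded gradient. By the compensation formula, the drift of $U_s$ in state $(y,V)$ is

$$\mathbb E\big[u(y+wY,V-\tau YY^T)\mathbf 1\{\tau<v\}\big]-u(y,V)-\mu^T\nabla_yu(y,V).\tag{B.1}$$

Condition on $Y$ and apply Lemma 1 to $\tilde F(z)=u(y+zY,V-vYY^T)$. For $\tau<v$, adding independent normal vectors shows that

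$$u(y+wY,V-\tau YY^T)=\int\tilde F(z)\,\varphi_{v-\tau}(z-w)\,dz.$$

Likewise, $u(y+xY,V)=\int\tilde F(z)\varphi_v(z-x)\,dz$. Applying $1+\partial_x$ at $x=0$ gives

$$\int\tilde F(z)\Big(1+\frac zv\Big)\varphi_v(z)\,dz=u(y,V)+Y^T\nabla_yu(y,V).$$

Since $\mathbb EY=\mu$, the drift (B.1) is at most $3\epsilon$ in absolute value. Hence

$$|\mathbb EU_\nu-u(\nu\mu,V_0)|\le3n\epsilon.$$

On $\mathcal E$, the variable $U_\nu$ equals the conditional expectation of $F(\nu Z)$ given everything except $\xi$. Both lie in $[0,1]$, so

$$|\mathbb EF(\nu Z)-u(\nu\mu,V_0)|\le3n\epsilon+\mathbb P(\mathcal E^c)\le7(n+p)\epsilon.$$

As $F$ is arbitrary and $V_0/\nu^2=(1+\delta)I/n$, the theorem follows. ∎

**Proof of Corollary 1.** It suffices to treat $\delta\le1/4$ and to obtain the factor $1+C\delta$, since $\delta$ can then be rescaled. We may assume that $\delta n\ge1$, as the bound is otherwise trivial.

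Compute the mean $\hat\mu$ and the empirical covariance $\tilde\Sigma$ of the first $m=\lceil\delta n\rceil$ observations. Apply Bernstein's inequality to the vectors $\Sigma_Y^{-1/2}(Y_j-\mu)$ and to their outer products. Outside an event of probability $4pe^{-c\delta^3n/L}$, we obtain

$$|\Sigma_Y^{-1/2}(\hat\mu-\mu)|^2\le\delta,\qquad(1-2\delta)\Sigma_Y\preceq\tilde\Sigma\preceq(1+\delta)\Sigma_Y.$$

Let $\Gamma=(1+6\delta)\tilde\Sigma$. Then $\Gamma\succeq(1+\delta)\Sigma_Y$, so $\Gamma$ dominates the second moment of $Y-\hat\mu$ for a new observation $Y$. Also, $(Y-\hat\mu)^T\Gamma^{-1}(Y-\hat\mu)\le4L$.

Apply Theorem 1, conditionally, to the remaining vectors $Y_j-\hat\mu$, and add $\hat\mu$ to the output. The reported matrix is $\hat\Sigma=(1+\delta)\Gamma n/(n-m)$, which lies between $\Sigma_Y$ and $(1+C\delta)\Sigma_Y$. If $\tilde\Sigma$ is singular, report $\hat\mu$ and $I$. ∎

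## Appendix C: The Phase Transition

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $\Gamma=I$, $L=p$ and $\delta=\min(1,\sigma^2-1)$, adding independent normal noise if $\sigma^2>2$. Write $n+p\le2p\cdot(n/p)$ and absorb the factor $n/p$ into the exponential.

For the lower bound, let $s\in\{0,1\}^p$, and let $e_1,\dots,e_p$ be the coordinate vectors. Let $P_s$ put mass $s_k/(2n)$ at $\sqrt p\,e_k$ for each $k$, and the remaining mass at $0$. Then $P_s\in\mathcal P_p$ and $P_s(\{0\})\ge1/2$. If $s_k=0$, it follows that $P_{s+e_k}\ge(1-1/n)P_s$, and therefore

$$P_{s+e_k}^{\otimes n}\ge\tfrac14P_s^{\otimes n}.\tag{C.1}$$

Let $Z$ have worst-case error $\eta$, and put $W=\sqrt nZ/\sigma$. The target law of $W$ under $P_s$ is $\mathcal N(\rho s,I)$, where $\rho=\sqrt{p/n}/(2\sigma)$.

Draw $s$ uniformly. Let $\mathbb P$ be the true law of $(s,W)$, and let $\mathbb Q$ be its law under the normal target. These laws are within $\eta$ in total variation.

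Put $z_0=3/\rho=6\sigma\sqrt{n/p}$. For $i\in\{0,1\}$, let $A_i$ be the event that some coordinate of $W$ is below $-z_0$ and that the first such index $k$ has $s_k=i$. This index depends on $W$ alone. Pairing $s$ with $s+e_k$ and using (C.1) therefore gives

$$\mathbb P(A_1)\ge\tfrac14\mathbb P(A_0).$$

Under $\mathbb Q$ the pairs $(s_k,W_k)$ are independent. Let $\Phi$ be the normal distribution function. We have $\Phi(-z_0-\rho)\le e^{-\rho z_0}\Phi(-z_0)$, so $\mathbb Q(A_1)\le e^{-3}\mathbb Q(A_0)$. Since $z_0\ge6$, we also have $\Phi(-z_0)\ge2e^{-z_0^2}$, so

$$\mathbb Q(A_0\cup A_1)\ge1-(1-e^{-z_0^2})^p\ge(1-e^{-1})\min\{1,pe^{-z_0^2}\}.$$

Combining these facts gives $e^{-3}\mathbb Q(A_0)+\eta\ge(\mathbb Q(A_0)-\eta)/4$. Hence

$$\eta\ge\frac45\Big(\frac14-e^{-3}\Big)\frac{1-e^{-1}}{1+e^{-3}}\min\{1,pe^{-z_0^2}\}\ge\frac1{11}\min\{1,pe^{-36\sigma^2n/p}\}.\qquad∎$$

## Appendix D: Normality and Bias for Estimating Equations

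Throughout this appendix $n$ is large, and

$$m=\lceil n^{1-a}\rceil,\qquad r=n^{-a},\qquad L=n^{1-2a},\qquad D=n^{1-3a}.$$

Thus $p\le Dr$ and $mr^2\ge D$. A quantity is called *negligible* if it is $O(n^{-K})$ for every $K$. By (A.2), if the coordinates of $Y$ have bounded moments of all orders, then $\mathbb P(|Y|^2>L/C)$ is negligible for each constant $C$.

### D.1. The Initial Stage

Put $t=\tilde\theta$. Using $m$ further observations, let $\hat H$ and $\hat\Omega$ be the averages of $\nabla\psi(X,t)$ and $\psi(X,t)\psi(X,t)^T$.

**Lemma 2.** *Outside an event of negligible probability,*

$$|t-\theta_0|\le r,\qquad\|\hat H-\nabla h(t)\|\le r,\qquad\|\hat\Omega-\Omega(t)\|\le r.\tag{D.1}$$

*Proof.* The first bound is Assumption C. Condition on $t$, and let $W$ be either of the two random matrices being averaged. By Assumption B, $u^TWu'$ has bounded moments of all orders for unit vectors $u,u'$. Summing over a basis gives $\|\mathbb EWW^T\|,\|\mathbb EW^TW\|\le Cp$. Applying (A.2) in dimension $p^2$ gives $\mathbb E\|W\|^q=O(p^q)$.

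Replace $W$ by $0$ when $\|W\|>D$. This changes the sample with negligible probability and the mean by a negligible amount. By Bernstein's inequality, a deviation larger than $r/2$ then has probability at most

$$2p\exp\{-cmr^2/(p+Dr)\}\le2pe^{-c'n^a}.\qquad∎$$

We condition on an initial stage satisfying (D.1). All bounds below are uniform over such outcomes. By Assumption B, $\|\hat H-H\|$ and $\|\hat\Omega-\Omega(\theta_0)\|$ are $O(r)$. In particular, $A=\hat H^{-1}$ has bounded norm. If $\hat H$ or $\hat\Omega$ is singular, which is excluded by (D.1), the procedure returns $t$ and $I$.

The vector $\Delta_*=\theta_0-t$ is a fixed point of the map

$$M(\Delta)=\Delta-Ah(t+\Delta).$$

Let $T_k=\nabla^kM(0)/k!$, regarded as a multilinear form with $k+1$ slots. Then $\|T_0\|$ and $\|T_1\|$ are $O(r)$, and $\|T_k\|=O(1)$ for each $k\ge2$.

Fix an integer $J\ge2$ with $\sqrt n\,r^{J+1}\le n^{-K}$. Starting from $\Delta^{(0)}=0$, define

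$$\Delta^{(j+1)}=T_0+\sum_{k=1}^JT_k[\Delta^{(j)},\dots,\Delta^{(j)}].\tag{D.2}$$

The polynomial map in (D.2) is $O(r)$-Lipschitz on the ball of radius $2r$. By Taylor's theorem, it moves $\Delta_*$ by $O(r^{J+1})$. Induction on $j$ therefore gives

$$|\Delta^{(J)}-\Delta_*|=O(r^{J+1}).\tag{D.3}$$

### D.2. Simulating Normal Vectors Around Unknown Forms

Let $T$ be a multilinear form on $\mathbb R^p$, determined by the law of $X$ and by the initial stage. A vector counts as a form with one slot. Filling all slots but one produces a vector, which we call a *contraction* of $T$.

We say that $T$ is *simulable at scale $s$* if the following holds for all $\gamma,K>0$ and large $n$.

- The norm satisfies $\|T\|\le n^\gamma s$.
- There is a procedure that uses $O(m)$ new observations. It takes as input any open slot and any vectors of norm at most one for the other slots. Its output is within $O(n^{-K})$ in total variation of the normal law centered at the corresponding contraction, with covariance $n^{2\gamma}s^2I/D$.

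The procedure does not know the law of $X$. Since independent normal noise can be added, the scale can always be increased. A sum of a bounded number of vectors simulable at scale $s$ is simulable at scale $s$.

*The forms $T_0$ and $T_1$ are simulable at scale $r$, and each $T_k$ with $k\ge2$ is simulable at scale $1$.* Indeed, replacing $h$ by $\psi(X,\cdot)$ expresses each contraction as $\mathbb EY$, where $Y$ is computed from one observation. By Assumption B, the projections of $Y$ have bounded moments of all orders. Apply Theorem 1 to $m$ observations, with $\Gamma=n^{2\gamma}I/2$, $\delta=1$ and level $L$. The error is negligible because $m/L\ge n^a$. The covariance is $n^{2\gamma}I/m\preceq n^{2\gamma}r^2I/D$, as required.

**Lemma 3.** *Let $T$ have at least two slots and be simulable at scale $s$. Let the vector $g$ be simulable at scale $s'$. Then the form obtained by inserting $g$ into one slot of $T$ is simulable at scale $ss'$.*

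*Proof.* Fix $\gamma$ and $K$. Use the procedures for $T$ and $g$ with exponent $\gamma/4$, and divide $T$ by $n^{\gamma/4}s$ and $g$ by $n^{\gamma/4}s'$. Both now have norm at most one and are simulated with covariance $I/D$. It suffices to simulate the new form with covariance $n^\gamma I/D$.

We make a bounded number of calls, each on new observations. We may thus treat their outputs as exactly normal, at a total cost of $O(n^{-K})$. If an input exceeds its stated norm bound, the procedure returns $0$. We check below that this has probability $O(e^{-D/2})$.

Fix the open slot and the other inputs. The required center is $Bg$, where $B$ is an unknown $p\times p$ matrix with $\|B\|\le1$. Because either of the two remaining slots of $T$ can be left open, we can simulate both $\mathcal N(By,I/D)$ and $\mathcal N(B^Ty,I/D)$ for any $|y|\le1$.

*Step 1: composition.* Draw $y\sim\mathcal N(g,I/D)$. Then $|y|\le3$ except with probability $e^{-D/2}$. Call the procedure for $B$ at $y/3$ and multiply its output by $3$. Up to this exceptional probability, the result has law

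$$\mathcal N\big(Bg,\ (BB^T+9I)/D\big).\tag{D.4}$$

*Step 2: complementary noise.* Let $\kappa=n^{\gamma/4}$. Fix an integer $\ell\ge1$ with $\sqrt n\,\kappa^{-\ell}\le n^{-K}$, and put $R_0=2^{\ell+4}$ and $\varsigma=R_0/\kappa$. For large $n$, $\varsigma\le1/4$. Consider the symmetric matrix

$$Q=\frac1\kappa\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad\|Q\|\le\frac1\kappa.$$

For any $y\in\mathbb R^{2p}$ with $|y|\le R_0\sqrt D$, two rescaled calls produce a vector $\mathcal O(y)\sim\mathcal N(Qy,\varsigma^2I)$.

Let $q(x)=\sum_{j\le\ell}q_jx^j$ be the Taylor polynomial at $0$ of

$$\Big(1-x^2-\frac{\varsigma^2}{1-x^2}\Big)^{1/2}.$$

This function is analytic and bounded by $2$ on the complex disc $|x|\le1/2$. Hence $|q_j|\le2^{j+1}$ and, for real $|x|\le1/\kappa$,

$$q(x)^2+\varsigma^2\sum_{j<\ell}x^{2j}=1-x^2+O(\kappa^{-\ell}).\tag{D.5}$$

Draw a single standard normal vector $\xi\in\mathbb R^{2p}$, and compute

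$$y_\ell=q_\ell\xi,\qquad y_j=q_j\xi+\mathcal O(y_{j+1}),\quad j=\ell-1,\dots,0.$$

Write $\mathcal O(y_{j+1})=Qy_{j+1}+\varsigma\xi_j$, with independent standard normal vectors $\xi_j$. Except with probability $(\ell+1)e^{-D/2}$, the vectors $\xi$ and $\xi_j$ all have norm at most $3\sqrt D$. Backward induction then gives

$$|y_j|\le(6\cdot2^\ell+R_0/2+3)\sqrt D\le R_0\sqrt D,$$

so every call is admissible. Unrolling the recursion gives

$$y_0=q(Q)\xi+\varsigma\sum_{j<\ell}Q^j\xi_j.$$

The right side is centered normal. By (D.5), its covariance is within $O(\kappa^{-\ell})$ of $I-Q^2$ in norm. The law of $y_0$ is therefore within $O(n^{-K})$ of $\mathcal N(0,I-Q^2)$. Its first $p$ coordinates, multiplied by $\kappa/\sqrt D$, are within the same distance of

$$\mathcal N\big(0,\ (\kappa^2I-BB^T)/D\big).\tag{D.6}$$

*Step 3: cancellation.* Add the independent outputs (D.4) and (D.6). The unknown matrix $BB^T$ cancels, leaving $\mathcal N(Bg,(\kappa^2+9)I/D)$. Since $\kappa^2+9\le n^\gamma$, adding independent noise gives the required covariance. The norm bound for the new form is immediate. ∎

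### D.3. Proof of Theorem 3

We show by induction that each $\Delta^{(j)}$, $j\le J$, is simulable at scale $r$. This is clear for $j=0$. If it holds for $j$, repeated use of Lemma 3 shows that $T_k[\Delta^{(j)},\dots,\Delta^{(j)}]$ is simulable at scale $r^2$ for every $k\ge1$. By (D.2), $\Delta^{(j+1)}-T_0$ is then simulable at scale $r^2$, and $\Delta^{(j+1)}$ at scale $r$.

Apply this to $\Delta^{(J)}-T_0$ with $\gamma=a/4$. Since $n^{2\gamma}r^4/D=n^{-1-a/2}$, we obtain from $O(m)$ observations a vector $Z_1$ whose law is within $O(n^{-K})$ of

$$\mathcal N\big(\Delta^{(J)}-T_0,\ n^{-1-a/2}I\big).$$

Use the remaining $n'=n-O(m)$ observations for $T_0=\mathbb E\{-A\psi(X,t)\}$. Let $\delta=n^{-a/4}$ and $\Gamma=(1+\delta)A\hat\Omega A^T$. By (D.1), $\Gamma\succeq A\Omega(t)A^T$, and the eigenvalues of $\Gamma$ are bounded away from zero. Moreover, $\delta^3n'/L$ grows polynomially in $n$. Theorem 1 thus yields a vector $Z_0$, independent of $Z_1$, at negligible distance from $\mathcal N(T_0,(1+\delta)\Gamma/n')$.

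Let $\Pi$ be the projection onto $\Theta$, and define

$$\hat\theta=\Pi(t+Z_0+Z_1),\qquad\hat\Sigma=\frac n{n'}(1+\delta)\Gamma+n^{-a/2}I.$$

The matrix $\hat\Sigma$ depends only on the initial stage. Under (D.1) it satisfies $\|\hat\Sigma-\Sigma\|=O(n^{-a/4})$. Together with Lemma 2, this proves the second claim.

Conditionally on the initial stage, the law of $t+Z_0+Z_1$ is within $O(n^{-K})$ of $\mathcal N(t+\Delta^{(J)},\hat\Sigma/n)$. By (D.3), replacing the center by $\theta_0$ costs $O(\sqrt n\,r^{J+1})=O(n^{-K})$. Since $p\le n^{1-\varepsilon}$, the vector $E=n^{-1/2}\hat\Sigma^{1/2}\xi$ has norm larger than $r_0$ with negligible probability. The projection is therefore inactive outside an event of probability $O(n^{-K})$. Averaging over the initial stage proves the first claim.

Finally, $\hat\theta-\theta_0$ has norm at most $2R$. Under (D.1), its conditional law is within $O(n^{-K})$ of that of $E\,\mathbf 1\{|E|\le r_0\}$. This vector is bounded, has mean zero by symmetry, and has expected squared norm $(1+o(1))\operatorname{tr}(\Sigma)/n$. Since $K\ge2$ and (D.1) fails with negligible probability, the third claim follows. ∎
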